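# The Price of Graph-Triggering: Exact Competitive Ratios for Rotting Bandits on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rotting graph-triggered bandit, pulling an arm lowers the expected rewards of that arm and of its neighbors. Genalti et al. (2026) proved that sublinear regret is achievable on disjoint unions of cliques and on no other undirected graph. We determine what can be guaranteed instead. For every graph, directed and weighted ones included, the best competitive ratio that an anytime policy can guarantee with high probability is *exactly* the value of an explicit one-shot game. A deterministic policy attains this value under subgaussian noise, with an additive loss of $\widetilde O(T^{2/3})$. The value is $9/7$ on the three-arm path and $4/3$ for any mix of rested and restless arms.

When the horizon is known, the optimal ratio becomes a spectral quantity. On an undirected graph with $k$ arms, it is the largest eigenvalue of an induced bipartite subgraph, up to a constant factor and an additive $O(\log k)$. On a bipartite graph with spectral radius $\lambda$, it is $\lambda/2+O(\log k)$. The logarithmic term is necessary, and not knowing the horizon can square the ratio.

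## 1. Introduction

Rotting bandits model actions that lose value. In the *rested* version an arm decays when it is pulled (Heidari et al., 2016; Levine et al., 2017), and in the *restless* version it decays with time. In both, pulling the currently best arm is optimal, and one algorithm learns to do so (Seznec et al., 2020). Graph-Triggered Bandits (GTBs; Genalti et al., 2026) cover the cases in between: a graph specifies which arms decay when a given arm is pulled.

For rotting rewards, the theory so far handles only disjoint unions of cliques. On any other undirected graph, every policy has worst-case regret at least $T/12$, and planning on general graphs is NP-hard (Genalti et al., 2026, Section 4). These results do not say whether a learner loses a tenth of the optimal reward or nearly all of it. Nor do they say which feature of the graph causes the loss, or what should replace the greedy policy.

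We answer these questions graph by graph. The difficulty is that the optimum depends on the order of the pulls and on parts of the reward curves that the learner never observes. We remove both dependencies through a symmetry of the planning problem, which exchanges the size of a reward with the number of triggers it survives. As a result, the optimum can be charged to the learner one round at a time, using only the current rewards.

**Contributions.**

- In Section 2, we define the model and the competitive ratio. We allow directed and weighted graphs. Weights were proposed as future work by Genalti et al. (2026).
- In Section 3, we prove the symmetry (Lemma 1) and use it to price triggers (Theorem 2). This gives a round-by-round bound on the optimum along the learner's own trajectory (Theorem 3).
- In Section 4, we prove the main result, the exact optimal anytime ratio of every graph (Theorem 4). We evaluate it for the two known non-learnable examples (Corollary 5) and relate it to the growth of walks (Theorem 6).
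- In Section 5, we give the spectral characterization for a known horizon (Theorem 9). We then show that its additive term is necessary, and that the two ratios can be quadratically far apart (Theorem 10).

Appendix A covers earlier work. Appendices B to D contain the proofs that are not given in the main text.

## 2. Rotting Graph-Triggered Bandits

### 2.1 Setting

There are $k\ge2$ arms and a known connectivity matrix $G\in[0,1]^{k\times k}$ with $G_{ii}=1$. A pull of arm $i$ gives $G_{ij}$ triggers to arm $j$. Let $I_t$ be the arm pulled in round $t$, and let $N_t$ be the vector of pull counts after that round. The trigger counts are $\widetilde N_t=G^\top N_t$.

**Assumption 1 (Non-increasing Payoffs).** Each arm $i$ has an unknown non-increasing reward curve $\mu_i:[1,\infty)\to[0,1]$.

If arm $i$ is pulled in round $t$, its expected reward is $m_{t,i}:=\mu_i(\widetilde N_{t-1,i}+1)$. The learner observes $m_{t,I_t}$ plus a noise term that is conditionally centered and $\sigma^2$-subgaussian.

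We call $G$ *undirected* if it is symmetric and binary. This is the model of Genalti et al. (2026). We write $\Delta$ for the probability simplex in $\mathbb R^k$, $e_i$ for the unit vectors, and $\|\cdot\|$ for the maximum norm. Vector inequalities and $(w-\theta)_+$ are understood coordinatewise.

### 2.2 Learning Problem

The learner collects $J_T=\sum_{t\le T}m_{t,I_t}$, which is a random variable. The optimum $J_T^*$ is the largest value of this sum over all sequences of $T$ pulls.

**Definition (Competitive Ratio).** A ratio $r$ is *achievable* on $G$ if, for all $\sigma\ge0$ and $\delta\in(0,1)$, there are a possibly randomized policy and a sequence $\varepsilon_T=o(T)$ such that
$$\mathbb P\big(J_T^*\le r\,(J_T+\varepsilon_T)\big)\ge1-\delta\qquad\text{for all reward curves and all }T.$$
We write $\mathrm{CR}_{\rm any}(G)$ for the infimum of the ratios achievable by anytime policies, which do not know $T$. We write $\mathrm{CR}_{\rm hor}(G)$ for the infimum when the policy may depend on $T$.

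Clearly $1\le \mathrm{CR}_{\rm hor}\le \mathrm{CR}_{\rm any}$.

**Remark 1 (On the Chosen Notion of Ratio).** Decay is irreversible, so we ask for a guarantee on the one run that takes place. Our algorithms are deterministic and our lower bounds are noiseless, so all results also hold for the classical deterministic competitive ratio. The ratio *in expectation* is a different quantity and can be smaller. On a bipartite graph, for example, a coin toss between the two sides gives ratio $2$ in expectation, but may earn nothing with probability $1/2$.

## 3. Optimality in Rotting GTBs

### 3.1 Schedules and Prices

We start from step curves. For $w\in[0,1]^k$ and $b\in\mathbb R_+^k$, let $\mu^{w,b}_i(n):=w_i\mathbb 1\{n\le b_i\}$. The following is the fractional planning problem for these curves.

A *schedule* is a finite, possibly empty, list $(a_1,x_1),\dots,(a_m,x_m)$ of arms and nonnegative amounts. Its *total* is $\sum_s x_se_{a_s}$. It *fits* $b$ under $G$ if
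$$\sum_{u\le s}x_u\,G_{a_ua_s}\le b_{a_s}\qquad\text{for every }s. \tag{1}$$
Let $P_G(b)$ be the convex hull of the totals of the schedules that fit $b$. For $w,b\in\mathbb R_+^k$, define
$$\Phi_G(w,b):=\max_{x\in P_G(b)}\langle w,x\rangle .$$
We write $\Phi$ for $\Phi_G$.

Moving all the amounts of an arm to its last entry preserves (1). Hence schedules with distinct arms suffice, and $P_G(b)$ is a polytope contained in $\{0\le x\le b\}$. This polytope grows with $b$. The function $\Phi$ is non-decreasing and positively homogeneous in each argument.

A schedule is *tight* if its arms are distinct, its amounts are positive, and (1) holds with equality for every $s$.

**Lemma 1 (Duality between Rewards and Lifetimes).** *For all $w,b\in\mathbb R_+^k$,*
$$\Phi_G(w,b)=\Phi_{G^\top}(b,w)=\max_{z\in P_{G^\top}(w)}\langle z,b\rangle ,$$
*and the last maximum is attained by the total of a tight schedule.*

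In particular, $\Phi(w,\cdot)$ is convex and continuous, and the elements of $P_{G^\top}(w)$ act as prices per trigger. The next result extends this pricing to arbitrary curves.

**Theorem 2 (Trigger Prices).** *Fix the reward curves, $T$, and $\theta\ge0$. There are non-increasing functions $\psi_i:[0,\infty)\to[0,1]$ such that:*

*(a) $J_T^*\le\theta T+\sum_i\int_0^\infty\psi_i(y)\,dy$;*

*(b) for every $y\in[1,\infty)^k$, the vector $(\psi_i(y_i))_i$ lies in $P_{G^\top}(v)$, where $v_i=(\mu_i(y_i)-\theta)_+$.*

The prices are built from an optimal sequence, but (b) holds at *every* state $y$. It therefore holds along the learner's trajectory, however far that is from the optimal one.

### 3.2 An Algorithmic Template

Let $\bar X_{i,l,h}$ be the average reward observed in pulls $l-h+1,\dots,l$ of arm $i$. Define
$$w_{t,i}:=\min_{1\le h\le l\le N_{t-1,i}}\Big\{\bar X_{i,l,h}+\sigma\sqrt{2\ln(4kl^3/\delta)/h}\Big\}, \tag{2}$$
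clipped to $[0,1]$, with $w_{t,i}=1$ before the first pull. This is a version of the RAW-UCB index (Seznec et al., 2020) that is non-increasing in $t$. RAW-UCB pulls the arm of largest index. Our algorithm follows a mixture of arms instead.

> **Algorithm 1: Mix-UCB.** Input: $G$, $\sigma$, $\delta$, and a mixture rule. Set $d_0=0\in\mathbb R^k$. For $t=1,2,\dots$:
> 1. Compute $w_t$ by (2).
> 2. Choose $p_t\in\Delta$ by the mixture rule.
> 3. Pull $I_t\in\arg\max_i\,(d_{t-1,i}+p_{t,i})$, and set $d_t=d_{t-1}+p_t-e_{I_t}$.

**Theorem 3 (Round-by-Round Bound on the Optimum).** *For any mixture rule, with probability at least $1-\delta$, the following hold for all $T$ and all $\theta\ge\|w_T\|$:*
$$J_T^*\le\sum_{t\le T}\Big[\theta+\Phi\big((w_t-\theta)_+,G^\top p_t\big)\Big]+2k^2, \tag{3}$$
$$\sum_{t\le T}\langle w_t,p_t\rangle\le J_T+\varepsilon_T-2k^2, \tag{4}$$
*where $\varepsilon_T:=4k^2+5\big(k\sigma^2T^2\ln(4kT^3/\delta)\big)^{1/3}$.*

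From now on, $\varepsilon_T$ denotes this quantity.

## 4. Anytime Rotting GTBs

**Graph Characterization.** Suppose that the current rewards are $w$. One round of a mixture $p$ earns $\langle w,p\rangle$. It uses up the triggers $G^\top p$, from which a clairvoyant could have earned $\Phi(w,G^\top p)$. It also uses up one round, in which a clairvoyant could have earned $\|w\|$. This leads to the one-shot game
$$\boxed{\ \kappa(G):=\sup_{w\in\mathbb R_+^k\setminus\{0\}}\ \min_{p\in\Delta}\ \frac{\max\{\|w\|,\ \Phi(w,G^\top p)\}}{\langle w,p\rangle}\ } \tag{5}$$
The fraction is $+\infty$ when its denominator vanishes. The minimum is attained, by Lemma 1 and compactness. Putting all the mass on a best arm shows that $1\le\kappa(G)\le k$.

### 4.1 The Optimal Ratio for General Matrices

**Theorem 4 (Exact Anytime Competitive Ratio).** *For every connectivity matrix, $\mathrm{CR}_{\rm any}(G)=\kappa(G)$. More precisely:*

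*(a) Run Mix-UCB with $p_t$ a minimizer in (5) for $w=w_t$, and with $p_t$ arbitrary if $w_t=0$. With probability at least $1-\delta$,*
$$J_T^*\le\kappa(G)\,(J_T+\varepsilon_T)\qquad\text{for all }T .$$

*(b) For every $0<r<\kappa(G)$ there is $c>0$ with the following property. For every randomized anytime policy and every sufficiently large $\tau$, there are a horizon $T\in\{\tau,k\tau\}$ and noiseless step curves for which*
$$\mathbb P(J_T^*\ge rJ_T+cT)\ge c .$$

*Proof of (a).* Apply Theorem 3 with $\theta=\|w_T\|$. Fix $t\le T$ with $w_t\ne0$, and let $s=\theta/\|w_t\|\in[0,1]$. Then $(w_t-\theta)_+\le(1-s)w_t$, so
$$\theta+\Phi\big((w_t-\theta)_+,G^\top p_t\big)\le s\|w_t\|+(1-s)\Phi(w_t,G^\top p_t)\le\kappa(G)\langle w_t,p_t\rangle .$$
If $w_t=0$, both ends of this chain are zero. Sum over $t$, and use (3), (4) and $\kappa(G)\ge1$. ∎

For (b), the adversary shows constant rewards for $\tau$ rounds. It then either ends the game or exhausts all arms at about the same time. The proof is in Appendix C.

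Theorem 4 shows that curves with a single drop are as hard as arbitrary curves. It also shows that the optimal mixture depends only on the current reward estimates. In this sense, the minimizer of (5) is the extension of the greedy rule to general graphs.

**Corollary 5 (Two Exact Values).**

*(a) On the undirected path with three arms, $\mathrm{CR}_{\rm any}=\mathrm{CR}_{\rm hor}=9/7$.*

*(b) Suppose that each arm is either rested (triggered only by itself) or restless (triggered once by every pull), and that both kinds occur. Then $\mathrm{CR}_{\rm any}=4/3$.*

**Comparison with Known Results from Literature.** These are the structures behind the regret lower bounds $T/12$ of Genalti et al. (2026) and $\lfloor T/8\rfloor$ of Seznec et al. (2020). Corollary 5 shows that exactly $7/9$ and $3/4$ of the optimum can be secured on them by an anytime policy.

The additive term $\varepsilon_T$ does not depend on $T$ when $\sigma=0$. With noise, its order cannot be improved in general, apart from the logarithm. Indeed, the complete graph has $\kappa=1$ and regret $\Omega((k\sigma^2T^2)^{1/3})$ for large $T$ (Seznec et al., 2020).

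### 4.2 Dependence on Graph Topology

Let $\chi$ be the chromatic number of the graph that joins $i\ne j$ whenever $G_{ij}+G_{ji}>0$. Define
$$\omega(G):=\sup_{n\ge0}\|G^n\mathbf 1\|^{1/(n+1)},$$
where $(G^n\mathbf 1)_i$ is the total weight of the walks of length $n$ from $i$.

For undirected $G$, let $\lambda(G)$ be the largest eigenvalue of the adjacency matrix $G-I$. Let $\beta(G)$ be the maximum of $1$ and of $\lambda(H)$ over all induced bipartite subgraphs $H$. Note that $\beta=1$ exactly when there is no induced three-arm path, that is, when $G$ is a disjoint union of cliques.

**Theorem 6 (Bounds on the Anytime Ratio).** *Every connectivity matrix satisfies*
$$\frac{\omega}{2\chi}\le\kappa\le2\omega .$$
*Every undirected one also satisfies $\frac{1+\beta}{2}\le\kappa\le\beta^2$.*

Thus $\kappa=\Theta(\omega)$ on every class of bounded chromatic number, such as planar graphs. Among undirected graphs, $\kappa=1$ holds exactly for disjoint unions of cliques, in agreement with the dichotomy of Genalti et al. (2026).

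Mixing can improve greatly on the greedy rule. On a star with $D$ leaves, $\|G^n\mathbf 1\|\le(1+\sqrt D)^n\sqrt{D+1}$, so $\kappa\le2+2\sqrt D$. The greedy rule has ratio at least $D$ on this star: give the center a slightly larger reward than the leaves, and give all arms the same lifetime.

## 5. Rotting GTBs with a Known Horizon

In this section $G$ is undirected. A learner that knows $T$ need not compete with $\|w_t\|$ in every round. It can begin with mixtures that earn little but also use up little, and move to better arms as its earnings grow. Let
$$q:=\min\Big\{2\beta,\ \frac{1+\max\{\lambda,2\}}{2}\Big\}.$$

### 5.1 Algorithm and Spectral Characterization

**Lemma 7 (Spectral Bound on Prices).** *For all $v\in\mathbb R_+^k$ and $z\in P_G(v)$, we have $z^\top Gz\le q\langle z,v\rangle$.*

**Lemma 8 (Existence of a Safe Mixture).** *For every nonzero $v\in\mathbb R_+^k$, there is $p\in\Delta$, supported on $\{i:v_i>0\}$, such that*
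$$\Phi(v,Gp)\le(q+1)\Big(\langle v,p\rangle-\frac{\|v\|}{k+1}\Big).$$
*In particular, $\langle v,p\rangle\ge\|v\|/(k+1)$.*

**Algorithm.** Let $\ell=1+\ln(k+1)$. In round $t$, set
$$\theta_t=\frac{\ell}{T}\sum_{s<t}\langle w_s,p_s\rangle,\qquad v_t=(w_t-\theta_t)_+ .$$
The *threshold rule* takes for $p_t$ the mixture that Lemma 8 gives for $v_t$. If $v_t=0$, it takes any mixture. The idea is that rewards below $\theta_t$ can be ignored, because the learner's past earnings already account for $T$ such rewards.

**Theorem 9 (Competitive Ratio with a Known Horizon).** *Let $G$ be undirected and $T\ge2\ell^2$. With probability at least $1-\delta$, Mix-UCB with the threshold rule satisfies $J_T^*\le(q+1+\ell)(J_T+\varepsilon_T)$. Moreover,*
$$\frac{1+\beta}{2}\ \le\ \mathrm{CR}_{\rm hor}(G)\ \le\ q+2+\ln(k+1)\ \le\ 2\beta+2+\ln(k+1).$$
*In particular, every bipartite graph has $\mathrm{CR}_{\rm hor}(G)=\lambda/2+O(\log k)$.*

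**Remark 2 (Computational Complexity).** Evaluating $\Phi$ contains the maximum independent set problem, so we do not claim that the rule of Theorem 4 is efficient. The ratio $\lambda/2+O(\log k)$, however, can be attained in polynomial time on every undirected graph (Appendix D.1).

### 5.2 The Role of the Horizon

**Theorem 10 (Tightness and Separation).**

*(a) For every integer $C\ge1$, there are $c>0$ and arbitrarily large bipartite graphs with $\mathrm{CR}_{\rm hor}\ge C\beta+c\ln k$.*

*(b) For $D\ge2$, the complete $D$-ary tree of depth $\lceil\log_2D\rceil$ has*
$$\mathrm{CR}_{\rm any}\ge D/8\qquad\text{and}\qquad \mathrm{CR}_{\rm hor}\le\sqrt D+O(\log^2D).$$

Part (a) shows that no constant in front of $\beta$ can replace the logarithm in Theorem 9. Part (b) rules out a doubling trick that loses only a constant factor. The quadratic gap is the largest possible, since Theorems 4, 6 and 9 give $\mathrm{CR}_{\rm any}\le\beta^2\le4\,\mathrm{CR}_{\rm hor}^2$.

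## 6. Discussion and Conclusions

Linear regret is unavoidable on most triggering graphs, but the share of the optimum that can be secured has a precise description. For anytime policies it is given exactly by the game (5). For a known horizon and an undirected graph, it is governed by the spectra of the induced bipartite subgraphs. Both results rest on prices that remain valid at every state.

**Future Work.** We have not determined $\mathrm{CR}_{\rm hor}$ exactly on general graphs. Our lower bounds do not apply to the ratio in expectation, and their failure probabilities can be exponentially small in $k$. How the best ratio of a given graph varies with a fixed confidence level is therefore left open. So is the case of an unknown connectivity matrix.

## Appendix A. Related Works

**Rotting and Interacting Arms.** Rested rotting bandits were studied by Heidari et al. (2016), Levine et al. (2017) and Seznec et al. (2019). Seznec et al. (2020) introduced RAW-UCB and proved that mixing rested and restless arms forces linear regret. GTBs are due to Genalti et al. (2024, 2026). The lower bounds of Seznec et al. (2020) and Genalti et al. (2026) use step curves that are indistinguishable at first, and ours develop the same idea. The reward levels $(2/3,1,2/3)$ of Genalti et al. (2026) turn out to be the maximizer of (5) on the three-arm path. Sato and Ito (2025) study losses that change linearly through a positive semidefinite interaction matrix. In their model, unlike ours, the order of the pulls is irrelevant.

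**Competitive Analysis.** Competitive ratios for rested *rising* bandits were obtained by Patil et al. (2023), Blum and Ravichandran (2025) and Li (2026). Those models have no interaction between arms. Genalti et al. (2026) suggest competitive analysis for rising GTBs. Reducing a repeated game to a one-shot condition is in the spirit of Blackwell (1956), although we do not use his theorem.

**Techniques.** The backward recursion (6) is an instance of the local-ratio method (Bar-Yehuda and Even, 1985). Its closest relatives are the algorithms for weighted independent sets of Akcoglu et al. (2002) and Ye and Borodin (2012), whose primal-dual form appears in Chekuri and Quanrud (2023). The use of convex combinations resembles fractional local ratio (Bar-Yehuda et al., 2006). What we add is the validity of the resulting prices at all states, and its use in an exact online analysis.

The mass-shifting step in Lemma 7 is a randomized form of the argument of Motzkin and Straus (1965). Step 3 of Mix-UCB is a standard rule for the chairman assignment problem (see Tijdeman, 1980). The mixture in the proof of Theorem 6 uses the walk weights of Katz (1953).

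## Appendix B. Proofs on Optimality

Given arms $a_1,\dots,a_m$ and numbers $r_1,\dots,r_m\ge0$, define *charges* for $s=m,\dots,1$ by
$$c_s:=\Big(r_s-\sum_{u>s}G_{a_sa_u}c_u\Big)_+ . \tag{6}$$
Since $G_{ii}=1$, they satisfy
$$\sum_{u\ge s}G_{a_sa_u}c_u\ge r_s,\qquad\text{with equality if }c_s>0. \tag{7}$$

**Proof of Lemma 1.** Take a schedule $(a_s,x_s)_s$ with distinct arms that attains $\Phi_G(w,b)$, and use $r_s=w_{a_s}$ in (6). By (7) and (1),
$$\Phi_G(w,b)=\sum_sx_sr_s\le\sum_uc_u\sum_{s\le u}x_sG_{a_sa_u}\le\sum_uc_ub_{a_u}.$$
List the pairs $(a_s,c_s)$ with $c_s>0$ in decreasing order of $s$. By the equality case of (7), this is a tight schedule that fits $w$ under $G^\top$. Hence $\Phi_G(w,b)\le\Phi_{G^\top}(b,w)$.

The same argument for $G^\top$, with $w$ and $b$ exchanged, gives the reverse inequality. The tight schedule just built is then optimal. ∎

**Proof of Theorem 2.** Let $a_1,\dots,a_T$ be an optimal sequence. Let $n_s=\sum_{u\le s}G_{a_ua_s}\ge1$ be the trigger count of arm $a_s$ in round $s$. Use $r_s=(\mu_{a_s}(n_s)-\theta)_+$ in (6), and set
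$$\psi_i(y):=\sum_{s:\ a_s=i,\ n_s\ge y}c_s .$$
Each $\psi_i$ is non-increasing and is constant on $[0,1]$. By (7),
$$J_T^*-\theta T\le\sum_sr_s\le\sum_uc_u\sum_{s\le u}G_{a_sa_u}=\sum_uc_un_u=\sum_i\int_0^\infty\psi_i .$$
This proves (a).

For (b), fix $y$ and let $S=\{s:c_s>0,\ n_s\ge y_{a_s}\}$. For $s\in S$, the equality case of (7) and Assumption 1 give
$$\sum_{u\in S,\ u\ge s}c_u\,(G^\top)_{a_ua_s}\le r_s\le\big(\mu_{a_s}(y_{a_s})-\theta\big)_+=v_{a_s}.$$
So the pairs $(a_s,c_s)$, $s\in S$, listed in decreasing order of $s$, form a schedule that fits $v$ under $G^\top$. Its total is $(\psi_i(y_i))_i$. Finally, taking $y=\mathbf 1$ shows that $\psi_i\le1$. ∎

**Proof of Theorem 3.**

*Step 1: estimates.* Fix $i$ and $h\le l$. Whether a round is one of the pulls $l-h+1,\dots,l$ of arm $i$ is decided before its noise is drawn. The usual exponential supermartingale therefore applies. It shows that, with probability at most $\delta/(2kl^3)$, these pulls all occur and their average noise exceeds the radius in (2) in absolute value.

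The sum of these probabilities over $i,l,h$ is less than $\delta$. We work on the event that none of these deviations occurs. Since $m_t$ is non-increasing in $t$, on this event $m_t\le w_t$ for all $t$.

Let $L=\ln(4kT^3/\delta)$, and fix an integer $h\ge1$. For a given arm, let $m^{(l)}$ be the expected reward of its $l$-th pull. If $l>h$, its index at that pull is at most $m^{(l-h)}+2\sigma\sqrt{2L/h}$. The differences $m^{(l-h)}-m^{(l)}$ sum to at most $h$ over $l$. The first $h$ pulls overestimate by at most $h$ in total. Therefore
$$\sum_{t\le T}w_{t,I_t}-J_T\le2kh+2\sigma T\sqrt{2L/h}\le2k+5(k\sigma^2T^2L)^{1/3}, \tag{8}$$
where the last step takes $h=1+\lfloor(\sigma^2T^2L/k^2)^{1/3}\rfloor$.

*Step 2: following the mixtures.* The coordinates of $d_t$ sum to zero, and the coordinate selected in round $t$ has $d_{t-1,i}+p_{t,i}>0$. By induction, $-1\le d_{t,i}\le k-1$.

Let $f_1\ge\dots\ge f_T$ be vectors in $[0,M]^k$, and set $f_{T+1}=0$. Summation by parts gives
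$$\sum_{t\le T}\langle f_t,p_t-e_{I_t}\rangle=\sum_{t\le T}\langle f_t-f_{t+1},d_t\rangle\in[-kM,\ k(k-1)M]. \tag{9}$$
Taking $f_t=w_t$ and adding (8) proves (4), because $k(k-1)+2k\le2k^2$.

*Step 3: charging the optimum.* Take the prices of Theorem 2 for $\theta$. Let $y_{t,i}=\widetilde N_{t-1,i}+1$ and $z_{t,i}=\psi_i(y_{t,i})$. The vectors $z_t$ are non-increasing in $t$. Theorem 2(b) and $m_t\le w_t$ give
$$z_t\in P_{G^\top}\big((w_t-\theta)_+\big).$$
In particular $z_T=0$, so $\psi_i$ vanishes from $y_{T,i}$ on. Since $y_{1,i}=1$ and $y_{t+1,i}-y_{t,i}=G_{I_ti}$,
$$\sum_i\int_0^\infty\psi_i\le k+\sum_{t\le T}\sum_iG_{I_ti}\,z_{t,i}=k+\sum_{t\le T}\langle Gz_t,e_{I_t}\rangle .$$
By (9) with $f_t=Gz_t$ and $M=k$, the right side is at most $k+k^2+\sum_t\langle z_t,G^\top p_t\rangle$. By Lemma 1, the $t$-th term of this sum is at most $\Phi((w_t-\theta)_+,G^\top p_t)$. Theorem 2(a) now gives (3).

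Steps 2 and 3 hold on every trajectory in the event of Step 1, so $\theta$ may depend on the run. ∎

## Appendix C. Proofs on Anytime Policies

### C.1 Technical Lemmas

Suppose that a schedule with distinct arms fits $b$, and that its total $x$ has value $V=\langle w,x\rangle$, where $\|w\|\le1$. Round its amounts down, and play it on $\mu^{w,b}$ for at most $T$ rounds. Every pull is rewarded, and rounding loses at most $k$. Hence:

- **(F1)** If $T\ge\|b\|_1$, then $J_T^*(\mu^{w,b})\ge V-k$.
- **(F2)** If all arms of the schedule have $w_i\ge\rho$, then $J_T^*(\mu^{w,b})\ge\min\{V-k,\rho T\}$.

Also, $J_T^*(\mu^{w,b})$ is non-decreasing in $b$.

In the next lemma all instances are noiseless, and runs on different instances use the same random seed.

**Lemma 11 (Simultaneous Exhaustion).** *Fix a policy, a horizon $T$, $w\in[0,1]^k$ and an integer $M\ge1$. Let $N_t$ be the pull counts on the constant curves $\mu_i\equiv w_i$. Let $E$ be an event and $\tau\le T$ a random time, both determined by that run. Then there are a fixed $b$ and an event $E'\subseteq E$ with $\mathbb P(E')\ge\mathbb P(E)(M+1)^{-k}$, on which*
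$$b\ge G^\top N_\tau\qquad\text{and}\qquad J_T(\mu^{w,b})\le\langle w,N_\tau\rangle+kT/M .$$

*Proof.* Round each coordinate of $G^\top N_\tau\in[0,T]^k$ up to a multiple of $T/M$. There are at most $(M+1)^k$ outcomes. Let $b$ be the most likely outcome on $E$, and let $E'$ be the part of $E$ where it occurs.

On $E'$, no trigger count exceeds $b$ up to round $\tau$, so the two runs agree up to that round. Afterwards each arm pays at most $T/M$ more times, because every pull triggers the pulled arm. ∎

**Lemma 12 (Lower Bounds for a Known Horizon).** *Let $w\ge0$, $\|w\|=1$ and $K\ge1$. Each of the following conditions implies $\mathrm{CR}_{\rm hor}(G)\ge K$.*

*(a) There is $\rho>0$ such that the following holds for all large $T$. Every sequence of $T$ pulls with $\langle w,N_T\rangle\ge T/K$ admits a round $\tau$ and a number $g\ge\rho T$ with*
$$\langle w,N_\tau\rangle\le g+1\qquad\text{and}\qquad J_T^*\big(\mu^{w,G^\top N_\tau}\big)\ge Kg-k .$$

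*(b) $\Phi(w,G^\top x)\ge K\langle w,x\rangle$ for all $x\ge0$.*

*Proof.* (a) Fix $0<r<K$ and run a policy on the constant curves, where $J_T^*=T$. If $\langle w,N_T\rangle<T/K$ with probability at least $1/2$, then $J_T^*-rJ_T\ge(1-r/K)T$ with that probability.

Otherwise, apply Lemma 11 to the complementary event. It gives an instance on which, with probability at least $\frac12(M+1)^{-k}$,
$$J_T^*-rJ_T\ge(K-r)\rho T-k-r-rkT/M .$$
For a large constant $M$, the right side grows linearly in $T$. So $r$ fails the definition of achievability for $\delta<\frac12(M+1)^{-k}$.

(b) Let $w_{\min}$ be the smallest positive coordinate of $w$, and let $g=w_{\min}T/K$. Take the first $\tau$ with $\langle w,N_\tau\rangle\ge g$. Some schedule that fits $G^\top N_\tau$ has value at least $Kg$. Delete its arms of zero reward and apply (F2). This verifies (a) with $\rho=w_{\min}/K$. ∎

### C.2 Proofs of the Results of Section 4

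**Proof of Theorem 4(b).** Choose $w$ with $\|w\|=1$ for which the minimum in (5) exceeds $r$. By continuity and compactness, there is $\gamma>0$ such that
$$\max\{1,\Phi(w,G^\top p)\}\ge r\langle w,p\rangle+\gamma\qquad\text{for all }p\in\Delta .$$
Run the policy on the constant curves $\mu_i\equiv w_i$, and take $p=N_\tau/\tau$. The law of $N_\tau$ does not depend on the horizon. One of the following two events therefore has probability at least $1/2$:
$$E_1=\{\tau\ge r\langle w,N_\tau\rangle+\gamma\tau\},\qquad E_2=\{\Phi(w,G^\top N_\tau)\ge r\langle w,N_\tau\rangle+\gamma\tau\}.$$

If it is $E_1$, take $T=\tau$ and $b=\tau\mathbf 1$. Then $J_T^*=\tau$, and $J_T^*\ge rJ_T+\gamma T$ on $E_1$.

If it is $E_2$, take $T=k\tau\ge\|G^\top N_\tau\|_1$ and $M=\lceil4rk^2/\gamma\rceil$. Lemma 11 and (F1) give step curves on which, with probability at least $\frac12(M+1)^{-k}$,
$$J_T^*-rJ_T\ge\gamma\tau-k-rk^2\tau/M\ge\gamma\tau/2 ,$$
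provided that $\tau\ge4k/\gamma$. The claim follows with $c=\min\{\gamma/(2k),\ \frac12(M+1)^{-k}\}$. ∎

**Proof of Corollary 5(a).** Let arm 2 be the center.

*Lower bound.* Take $w=(\frac23,1,\frac23)$. The vectors $(0,1,0)$, $(\frac23,\frac13,\frac13)$ and $(\frac13,\frac13,\frac23)$ are totals of schedules that fit $w$. The last two use the orders $1,2,3$ and $3,2,1$. Averaging them with weights $\frac17,\frac37,\frac37$ gives $z=\frac37\mathbf 1\in P_G(w)$, and $Gz=\frac97w$. Lemmas 1 and 12(b) yield $\mathrm{CR}_{\rm hor}\ge9/7$.

*Upper bound.* Normalize $\|w\|=1$. By Lemma 1, it suffices to find $p$ with $\langle w,p\rangle\ge7/9$ such that $\langle z,Gp\rangle\le1$ for the total $z$ of every tight schedule that fits $w$.

If a leaf has reward $1$, pull that leaf. This works because the amounts of two adjacent arms sum to at most $1$. Otherwise, write $w=(1-a,1,1-b)$ with $a,b>0$, and let $s=1-a-b$.

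If $s\le0$, pull the center, so that $Gp=\mathbf 1$. Every tight total is dominated by one of
$$(0,1,0),\quad(1-a,-s,1-b),\quad(1-a,a,0),\quad(0,b,1-b),$$
and each of these has coordinate sum $1$.

If $s>0$, every tight total is dominated by one of
$$(0,1,0),\quad(1-a,a,s),\quad(s,b,1-b),\quad(1-a,0,1-b).$$
Let $Q=sa+sb+ab$ and $p=(sb,ab,sa)/Q$, so that $Gp=(1-p_3,1,1-p_1)$. The first vector has value $1$. The second has value
$$1+s-\frac{s\,((1-a)a+sb)}{Q}=1,$$
because $1-a=s+b$. The third is symmetric. The fourth has value at most that of the second, because $1-b=s+a$. Finally, $a+b+s=1$ gives
$$\langle w,p\rangle=1-\frac{2}{1/a+1/b+1/s}\ge1-\frac29 .\qquad∎$$

**Proof of Corollary 5(b).** Here $(G^\top p)_j$ equals $1$ for restless $j$ and $p_j$ for rested $j$. In a schedule that fits $G^\top p$, the restless amounts sum to at most $1$.

Normalize $\|w\|=1$, and let $c$ be the best restless reward. Put mass $c$ on the best restless arm and mass $1-c$ on the best rested arm. If $c<1$, that rested arm has reward $1$. In all cases $\Phi\le c+(1-c)=1$ and $\langle w,p\rangle=c^2+1-c\ge3/4$. Hence $\kappa\le4/3$.

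Conversely, give reward $1$ to one rested arm, $1/2$ to one restless arm, and $0$ to the others. Suppose that $p$ puts mass $x$ on the rested one. Then $\langle w,p\rangle\le(1+x)/2$, while scheduling the restless arm first shows that $\Phi\ge1/2+x$. Finally, $\max\{2,1+2x\}/(1+x)\ge4/3$ for all $x\in[0,1]$. ∎

**Proof of Theorem 6.**

*The bound $\kappa\le2\omega$.* Given $w$, let $i$ be a best arm and set $x^\top=e_i^\top\sum_{n\ge0}(G/(2\omega))^n$. Then
$$\|x\|_1\le\sum_{n\ge0}\frac{\omega^{n+1}}{(2\omega)^n}=2\omega,\qquad\langle w,x\rangle\ge\|w\|,\qquad\Phi(w,G^\top x)\le x^\top Gw\le2\omega\langle w,x\rangle .$$
So the mixture $p=x/\|x\|_1$ has value at most $2\omega$ in (5).

*The bound $\kappa\ge\omega/(2\chi)$.* Scheduling the best color class shows that $\Phi(w,b)\ge\langle w,b\rangle/\chi$. Fix $n$, and let
$$\rho=\|G^n\mathbf 1\|^{1/(n+1)},\qquad w=\sum_{j=0}^n(G/\rho)^j\mathbf 1 .$$
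Then $\|w\|\ge\rho$ and $Gw\ge\rho(w-\mathbf 1)$. If $\langle w,p\rangle\le2$, then $\|w\|/\langle w,p\rangle\ge\rho/2$. Otherwise,
$$\Phi(w,G^\top p)\ge\frac{\rho\,(\langle w,p\rangle-1)}{\chi}\ge\frac{\rho}{2\chi}\langle w,p\rangle .$$
Take the supremum over $n$.

*Undirected graphs.* The total of a tight schedule that fits $\mathbf 1$ is the indicator of an independent set. So, for a best arm $i$, Lemma 1 gives
$$\Phi(w,Ge_i)\le\|w\|\,\Phi(\mathbf 1,Ge_i)\le\|w\|D,$$
where $D$ is the independence number of the closed neighborhood of $i$. If $D\ge2$, the graph contains an induced star with eigenvalue $\sqrt D$. Hence $D\le\beta^2$, and $\kappa\le\beta^2$.

For the lower bound we may assume $\beta>1$. Let $w\ge0$ be a Perron vector of an induced bipartite subgraph with eigenvalue $\beta$, extended by zero. Then $Gw\ge(1+\beta)w$. Scheduling the better side of that subgraph gives, for all $x\ge0$,
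$$\Phi(w,Gx)\ge\tfrac12\langle w,Gx\rangle\ge\tfrac{1+\beta}{2}\langle w,x\rangle .$$
By Lemma 12(b) and Theorem 4,
$$\tfrac{1+\beta}{2}\le\mathrm{CR}_{\rm hor}\le\mathrm{CR}_{\rm any}=\kappa . \tag{10}$$
∎

## Appendix D. Proofs on Known Horizons

### D.1 The Spectral Characterization

**Proof of Lemma 7.** Let $A=G-I$. Write $z=\mathbb EZ$, where $Z$ is the total of a random schedule with distinct arms that fits $v$. Multiply each constraint (1) by the corresponding amount and add. Every edge is counted once, so
$$\langle Z,v\rangle\ge\|Z\|_2^2+\tfrac12Z^\top AZ . \tag{11}$$

*The bound in terms of $\lambda$.* Let $\Lambda=\max\{\lambda,2\}$ and $Q=I+A/\Lambda$. All eigenvalues of $A$ lie in $[-\Lambda,\Lambda]$, so $Q$ is positive semidefinite. Since $Z\ge0$ and $\Lambda\ge2$, the right side of (11) is at least $Z^\top QZ$. Jensen's inequality gives
$$\langle z,v\rangle\ge z^\top Qz. \tag{12}$$
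The matrix $\frac{1+\Lambda}{2}Q-G=\frac{\Lambda-1}{2}(I-A/\Lambda)$ is also positive semidefinite. Hence $z^\top Gz\le\frac{1+\Lambda}2\langle z,v\rangle$.

*The bound in terms of $\beta$.* Suppose that two adjacent arms $i,j$ both have positive mass in $Z$. Move their combined mass to $i$ with probability $Z_i/(Z_i+Z_j)$, and to $j$ otherwise. This preserves the mean of $Z$. It also preserves the mean of $Z^\top GZ$, because $(e_i-e_j)^\top G(e_i-e_j)=0$.

After fewer than $k$ such moves, we obtain a random vector $Y\ge0$ supported on an independent set. It satisfies $\mathbb EY=z$ and, by (11),
$$\mathbb E\|Y\|_2^2=\mathbb E\,Y^\top GY=\mathbb E\,Z^\top GZ\le2\langle z,v\rangle .$$
For independent sets $S$ and $S'$, the submatrix $G_{S,S'}$ is the direct sum of an identity on $S\cap S'$ and the biadjacency matrix between $S\setminus S'$ and $S'\setminus S$. Its operator norm is therefore at most $\beta$. With $Y'$ an independent copy of $Y$,
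$$z^\top Gz=\mathbb E\,Y^\top GY'\le\beta\,(\mathbb E\|Y\|_2)^2\le2\beta\langle z,v\rangle .\qquad∎$$

**Proof of Lemma 8.** Let $\eta=(q+1)\|v\|/(k+1)$, and suppose that no such $p$ exists. By Lemma 1 and the minimax theorem, there is $z\in P_G(v)$ with
$$(Gz)_i+\eta>(q+1)v_i$$
for all $i$ in the support of $v$. Outside the support, this inequality is trivial.

Let $u=(Gz+\eta\mathbf 1)/(q+1)$. Then $u>v$, so $z\in P_G(u)$ and $z\le u$. Lemma 7 gives
$$(q+1)\langle z,u\rangle=z^\top Gz+\eta\|z\|_1\le q\langle z,u\rangle+\eta\|z\|_1 .$$
It follows that
$$\|z\|_1^2/k\le\|z\|_2^2\le\langle z,u\rangle\le\eta\|z\|_1,$$
so $\|z\|_1\le k\eta$. But then $(q+1)\|v\|<\|Gz\|+\eta\le(k+1)\eta=(q+1)\|v\|$, a contradiction. ∎

**Proof of Theorem 9.** The lower bound is (10). For the upper bound, let $g_t=\langle w_t,p_t\rangle$ and $H=\|w_T\|$.

We claim that $\theta_{T+1}\ge H$. Suppose not. Then $\theta_t<H\le\|w_t\|$ for all $t\le T$, so $v_t\ne0$. Since $p_t$ is supported where $v_t>0$, Lemma 8 gives
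$$g_t=\theta_t+\langle v_t,p_t\rangle\ge\theta_t+\frac{H-\theta_t}{k+1}=\frac{k\theta_t+H}{k+1}.$$
Let $y_t=k\theta_t+H$ and $a=k\ell/(k+1)$. Then $y_1=H$ and $y_{t+1}\ge(1+a/T)\,y_t$.

For $k\ge2$ we have $a-\ln(k+1)=1-\ell/(k+1)\ge1/4$. Also, $T\ge2\ell^2$ gives $a^2/(2T)\le1/4$. Hence
$$y_{T+1}\ge H\exp\Big(a-\frac{a^2}{2T}\Big)\ge(k+1)H .$$
This says that $\theta_{T+1}\ge H$, a contradiction.

We may therefore apply (3) with $\theta=\theta_{T+1}$. Since $\theta\ge\theta_t$,
$$\Phi\big((w_t-\theta)_+,Gp_t\big)\le\Phi(v_t,Gp_t)\le(q+1)\,g_t .$$
Moreover, $\theta T=\ell\sum_tg_t$. Thus $J_T^*\le(\ell+q+1)\sum_tg_t+2k^2$, and (4) completes the upper bound.

For bipartite graphs, $\beta=\max\{1,\lambda\}$, which gives the last statement. ∎

**Details for Remark 2.** With $Q$ as in (12), consider the compact convex set
$$R(v)=\{z:\ 0\le z\le v,\ z^\top Qz\le\langle z,v\rangle\}.$$
It contains $P_G(v)$, grows with $v$, and satisfies Lemma 7 with $q=(1+\Lambda)/2$. The proof of Lemma 8 therefore applies with $R(v)$ in place of $P_G(v)$.

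Finding $p$ is now a bilinear saddle-point problem over the simplex and $R(v)$. It can be solved to accuracy $\eta/2$ in polynomial time. This error only replaces $k+1$ by $2k+2$ in Lemma 8 and in the definition of $\ell$.

### D.2 Tightness and Separation

For $m$ dividing $D$, build a graph with layers $V_0,\dots,V_h$, where $|V_j|=m(D/m)^j$. For $j<h$, split $V_j$ into groups of size $m$, and join each group completely to its own $D$ vertices of $V_{j+1}$.

This graph is bipartite. The positive vector $\varphi$ that equals $(m/D)^{j/2}$ on $V_j$ satisfies $A\varphi\le2\sqrt{Dm}\,\varphi$. Hence
$$\beta=\lambda\le2\sqrt{Dm}. \tag{13}$$

**Proof of Theorem 10(a).** Let $R=64C$, and let $D$ be a multiple of $2R^2$. Take $m=D/R^2$, $h=D/2$ and $K=D/16$. Set $w=2^{-j}$ on $V_j$. We verify condition (a) of Lemma 12 with $\rho=2^{-h}/K$.

Consider a sequence with $\langle w,N_T\rangle\ge T/K$. For $0\le j\le h$, let $g_j=2^{-j}T/K$, and let $\tau_j$ be the first round with $\langle w,N_{\tau_j}\rangle\ge g_j$. Since $\tau_h\le\dots\le\tau_0\le T$, some $j<h$ has $\tau_j-\tau_{j+1}\le T/h$.

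The rounds in $(\tau_{j+1},\tau_j]$ earn at least $g_j/2-1$. Pulls in layers $j,\dots,h$ contribute at most $2^{-j}T/h=g_j/8$ of this amount. So, for large $T$, pulls in layers $0,\dots,j-1$ have earned at least $g_j/4$ by round $\tau_j$.

Each such pull triggers $D$ arms of half its reward in the next layer. Thus $b=GN_{\tau_j}$ satisfies
$$\sum_{i\in V_1\cup\dots\cup V_j}w_ib_i\ge\frac D2\cdot\frac{g_j}4=2Kg_j .$$
The even layers among these form an independent set, and so do the odd layers. One of the two sets gives a schedule that fits $b$ and has value at least $Kg_j$. Its arms have reward at least $2^{-j}=Kg_j/T$. By (F2), $J_T^*(\mu^{w,b})\ge Kg_j-k$. Since also $\langle w,N_{\tau_j}\rangle\le g_j+1$, Lemma 12 gives $\mathrm{CR}_{\rm hor}\ge D/16$.

By (13), $C\beta\le2CD/R=D/32$. Moreover $k\le DR^D$, so $\ln k\le D(1+\ln R)$. The claim follows with $c=1/(32(1+\ln R))$. ∎

**Proof of Theorem 10(b).** This tree is the case $m=1$, $h=\lceil\log_2D\rceil$. At least $D^h$ walks of length $h$ start from the root, so $\omega\ge D^{h/(h+1)}\ge D/2$. Theorems 4 and 6, with $\chi=2$, give $\mathrm{CR}_{\rm any}\ge D/8$.

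On the other hand, $\lambda\le2\sqrt D$ by (13), and $k\le2D^h$. Theorem 9 gives $\mathrm{CR}_{\rm hor}\le\sqrt D+O(\log^2D)$. ∎
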